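\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approximating bottleneck problems with convex scenario sets\\ and a cautious OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with bottleneck problems on $n$ elements whose cost vector can be sampled and is uniformly distributed on an arbitrary convex scenario set or, more generally, is log-concave. Solutions are compared by the Ordered Weighted Averaging (OWA) criterion. At least half of the weight must lie on the worse half of the outcomes, which covers the average, the median and all risk averse weights. A randomized polynomial time $O((\log\log n)^9)$-approximation algorithm is given for spanning trees and all other matroids. For paths, cuts and assignments the best possible ratio is shown to be $\Theta(\log n)$. The best ratio for spanning trees is $\Theta(\log\log n)$ for uniformly random convex combinations of given scenarios, and $\Theta(\sqrt{\log\log n})$ for absolute values of correlated Gaussian variables. The lower bounds assume that W[1]-hard problems have no randomized fixed-parameter algorithms.
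\end{abstract}

\section{Introduction}

A \emph{bottleneck combinatorial optimization problem} is specified by a set $E$ of $n$ elements, a family $\Phi\subseteq 2^E$ of feasible solutions and nonnegative costs $c_e$. A solution costs as much as its most expensive element, so the problem is
$$\mathcal{BP}:\quad \min_{X\in\Phi}\ \max_{e\in X}c_e .$$
The main examples are network problems, in which $\Phi$ consists of the $s$-$t$ paths, spanning trees, $s$-$t$ cuts or perfect matchings (assignments) of a graph. The associated feasibility problem $\mathcal{FBP}$ asks for a member of $\Phi$ inside a given subset of $E$.

Kasperski and Zieli\'nski~\cite{KZ} studied $\mathcal{BP}$ with a list of $K$ cost scenarios, aggregated by Yager's OWA operator~\cite{Ya}. For the average and the other risk averse weights they gave a $K$-approximation algorithm. They also proved that the median is not approximable at all unless P=NP. Their bounds are the same for the four network problems, and they suggested that the structure of a particular problem might lead to better ones. For arbitrary lists there is little room for this. With 0/1 costs on a chain of groups of parallel edges, minimizing the average is the depth three minimum monotone satisfying assignment problem. By~\cite{DS} it is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$, for trees as well as for paths.

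In robust optimization, however, the scenario set is very often convex. Replacing a list by its convex hull does not change the minmax problem, but it does change the criteria that weigh all scenarios. We ask how well these criteria can be approximated over an arbitrary convex set whose points are regarded as equally likely. For independent costs, Ibrahimpur and Swamy~\cite{IS} gave a constant factor algorithm for the expected bottleneck cost of a spanning tree. A convex set, in contrast, allows arbitrary correlations. Distributionally robust bottleneck problems were studied in~\cite{XZA}, and OWA over intervals with the linear sum cost in~\cite{BGKZ}.

We show that under convexity the four problems behave differently, provided that the weights are \emph{cautious} (Section~\ref{sform}) and the costs can be sampled. All four have a simple $O(\log n)$-approximation algorithm. Under a standard parameterized complexity assumption this is best possible for paths, cuts and assignments. Our main result, Theorem~\ref{tmain}, is that spanning trees can be approximated within $O((\log\log n)^9)$ on every convex scenario set. For random mixtures of given scenarios and for Gaussian costs the same algorithm attains the optimal order of the ratio. It also applies to the discrete average problem of~\cite{KZ} when the list is a large random sample from a convex set.

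The proof has two parts. First, every cheap solution consists of few clusters of elements with similar costs, at each of $\log\log n$ scales. Second, a spanning set with nearly as few clusters can be found in polynomial time. Such cluster systems are the object of Talagrand's chaining theory~\cite{T87}. They were computed for a \emph{given} set in~\cite{BDOS}, whereas here the set itself must be chosen.

The first part needs a Sudakov type inequality for log-concave vectors. Its sharp form was conjectured by Lata\l a~\cite{La} and by Mendelson, Milman and Paouris~\cite{MMP}. Special classes are treated in~\cite{La,BMM}, and a related comparison of moments is proved in~\cite{Zh}. The general bounds in~\cite{La} are too weak for our purpose, so we prove a version with a logarithmic loss.

\section{Problem formulation}\label{sform}

Logarithms are binary and $n\ge16$. The letters $C,c$ denote positive absolute constants which may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For a random variable $Z$, let $\|Z\|_p=(\EE|Z|^p)^{1/p}$.

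A random vector is \emph{log-concave} if it has a density with a concave logarithm on some affine subspace. This property is preserved by affine maps, independent sums and conditioning on convex sets. Let $Y=(Y_e)_{e\in E}$ be log-concave. The cost of $e$ is $|Y_e|$, and
$$F(X)=\max_{e\in X}|Y_e|,\qquad m(X,p)=\max_{e\in X}\|Y_e\|_p .$$
We distinguish three special cases.
\begin{itemize}
\item \emph{Convex model}: $Y$ is uniform on a compact convex set $\Gamma\subset\RR^n_+$.
\item \emph{Mixture model}: $Y=\sum_{l=1}^L\lambda_l\pmb c_l$, where the scenarios $\pmb c_l\in\RR^n_+$ are given and $\lambda$ is uniform on the unit simplex.
\item \emph{Gaussian model}: $Y$ is Gaussian, with any mean and covariance.
\end{itemize}
Our algorithms see $Y$ only through independent samples. Samples and arithmetic operations have unit cost. An inverse polynomial error in total variation is harmless, so the usual random walks~\cite{LS} can be used for rational polytopes and for well-bounded convex bodies with a membership oracle.

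Let $Q_Z(u)=\min\{t\ge0:\Pr(Z>t)\le u\}$ be the upper quantile function of $Z\ge0$. Given nonnegative weights $w_1,\dots,w_K$ with sum one, we define
$$\OWA(X)=\sum_{j=1}^K w_j\,K\int_{(j-1)/K}^{j/K}Q_{F(X)}(u)\,du .$$
Thus $w_j$ weighs the $j$th worst of $K$ equally likely ranges of outcomes. For $K$ equally likely scenarios this is the formula used in~\cite{KZ}. The problem \textsc{Min-Owa}~$\mathcal{BP}$ is to minimize $\OWA(X)$ over $X\in\Phi$.

We call the weights \emph{cautious} if $\sum_{j\le K/2+1}w_j\ge1/2$. This holds for all nonincreasing weights, including the average $\EE F(X)$ and the conditional value at risk. It also holds for the median, for all higher quantiles and for the Hurwicz weights with $w_1\ge1/2$.

\begin{lem}\label{lmom}
Let $Z=g(Y)$, where $g$ is a seminorm and $Y$ is log-concave. Then
\begin{equation}\label{emom}
Q_Z(u)\asymp\|Z\|_{\log(4/u)}\quad(0<u\le3/4),\qquad
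\|Z\|_p\lesssim\frac pq\,\|Z\|_q\quad(p\ge q\ge1).
\end{equation}
For cautious weights and $p_j=\log(4K/j)$, every $X\subseteq E$ satisfies
\begin{equation}\label{eowa}
\OWA(X)\asymp\sum_{j=1}^K w_j\|F(X)\|_{p_j}.
\end{equation}
\end{lem}
\begin{proof}
It is known that $\Pr(Z>\lambda Q_Z(u))\le u^{(\lambda+1)/2}$ for $\lambda\ge1$~\cite{LS,Gu}. Integration gives $\|Z\|_p\lesssim(1+p/\log(1/u))Q_Z(u)$. Markov's inequality gives $Q_Z(u)\le u^{-1/p}\|Z\|_p$. These two bounds imply~\eqref{emom}.

Let $Z=F(X)$. The mean of $Q_Z$ over the $j$th range is at most its mean over $(0,j/K)$, which is at most $4\|Z\|_{p_j}$ by the Markov bound. If $j\le K/2+1$, the mean over the $j$th range is also at least $\frac14Q_Z((j-\frac34)/K)\gtrsim\|Z\|_{p_j}$. Since $p_j$ decreases, these indices contribute at least half of the sum in~\eqref{eowa}.
\end{proof}

Let $p\ge2$. By the Chernoff bound, the empirical upper $2^{-p}$-quantile of $C2^p\log(1/\delta)$ samples of $Z$ lies between $Q_Z(2^{1-p})$ and $Q_Z(2^{-1-p})$ with probability $1-\delta$. So, for $p\le2\log(4nK)$, we can estimate $\|Y_e\|_p$, $\|Y_e-Y_f\|_p$ and $\|F(X)\|_p$ within a constant factor in polynomial time. By~\eqref{eowa} the same is true of $\OWA(X)$. We choose $\delta$ so that all estimates are correct with probability at least $1-1/n$, and from now on assume that they are.

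We will often use the elementary bound
\begin{equation}\label{emax}
\Big\|\max_{i\le k}|Z_i|\Big\|_p\le k^{1/p}\max_{i\le k}\|Z_i\|_p .
\end{equation}

\section{General bottleneck problems}

We first discard the elements that are individually too risky.

\begin{lem}\label{lcand}
One can list, in polynomial time, subsets of $E$ with the following property. Every nonempty $X\subseteq E$ is contained in a listed set $E'$ such that $m(E',p)\lesssim m(X,p)$ for all $2\le p\le\log(4nK)$.
\end{lem}
\begin{proof}
Let $I=\lceil\log\log(4nK)\rceil$. For $1\le i\le I$, estimate $\|Y_e\|_{2^i}$ by a number $b_i(e)$ which is zero or a power of two. Put $b_i=\max_{e\in X}b_i(e)$. There are at most $n$ possible values of $b_1$. By~\eqref{emom} there are $O(1)$ possible values of $b_{i+1}$ once $b_i$ is known. For each of these $nC^I$ sequences, list the set $\{e:b_i(e)\le b_i\text{ for all }i\}$. Other values of $p$ are handled by~\eqref{emom}.
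\end{proof}

\begin{thm}\label{tlog}
If $\mathcal{FBP}$ is polynomially solvable, $Y$ is log-concave and the weights are cautious, then \textsc{Min-Owa}~$\mathcal{BP}$ has a randomized polynomial time $O(\log n)$-approximation algorithm. In the Gaussian model the ratio is $O(\sqrt{\log n})$.
\end{thm}
\begin{proof}
Solve $\mathcal{FBP}$ in each listed set and return the solution with the least estimated OWA. Let $X^*$ be optimal, and let $X$ be the solution found in the set corresponding to $X^*$. By~\eqref{emax} with exponent $\max\{p_j,\log n\}$,
$$\|F(X)\|_{p_j}\lesssim m(X^*,p_j)+m(X^*,\log n).$$
The last term is $O(\log n)\,m(X^*,2)$ in general and $O(\sqrt{\log n})\,m(X^*,2)$ for Gaussian variables. Now apply~\eqref{eowa}.
\end{proof}

If $\Gamma\subset\RR^n_+$ is centrally symmetric, then $Y_e\le2\EE Y_e$ and the ratio is constant. The next section shows that a simplex is already hard.

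\section{Hard cases}

We use the W[1]-hard \textsc{Multicolored Clique} problem. Its input is a graph whose vertices have $k\ge3$ colors, and it asks for a clique with one vertex of each color. Let $N$ be the number of vertices and edges, and $k'=\binom k2$. We may assume that $N$ exceeds any fixed computable function of $k$, since smaller instances can be solved by enumeration. The following constructions are due to Marx~\cite{Ma} (with the parameters of~\cite{GLRZ}) and Lin~\cite{Li}. We include the short proof.

\begin{lem}\label{lform}
One can construct in polynomial time a monotone formula of size at most $N^C$ which is satisfied by $k'$ true variables if the clique exists, and by no $s$ true variables otherwise. One can take $s=\lfloor N^{1/(2k')}\rfloor$. One can also take $s=\lfloor(\log N)^{1/(4k')}\rfloor$ and obtain a formula in conjunctive normal form.
\end{lem}
\begin{proof}
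Group the edges by their pairs of colors. We may assume that the $k'$ groups are nonempty. Name the vertices by strings of $\lceil\log N\rceil$ bits. Let $U$ consist of the tuples $(a,b,b',i)$, where $a,b,b'$ are distinct colors and $i$ is a bit position. This tuple is covered by the edges of group $\{a,b\}$ whose end of color $a$ has $i$th bit 0, and by the edges of group $\{a,b'\}$ whose end of color $a$ has $i$th bit 1. A choice of one edge per group covers $U$ exactly when it forms a clique.

Construct a family $H$ of $s^{O(1)}\log N$ maps from the edges to $[s^2]$ such that any $s$ edges get distinct values under one of the maps~\cite{AYZ}. With a variable $x_v$ for each edge $v$, take the formula
$$\bigwedge_{f\in H}\ \bigvee_{y\in[s^2]^{k'}}\ \bigwedge_{u\in U}\ \bigvee\{x_v: v\text{ covers }u,\ f(v)=y_{\mathrm{group}(v)}\}.$$
The edges of a clique satisfy it. Conversely, suppose that at most $s$ edges satisfy it, and choose $f$ injective on them. Some $y$ then selects at most one of these edges per group, and the selected edges cover $U$. Completing the choice arbitrarily gives a clique.

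For the first value of $s$ the size is polynomial. For the second, distribute the disjunction over $y$. This produces at most $|H||U|^{\sqrt{\log N}}\le N^C$ clauses.
\end{proof}

\begin{thm}\label{thard}
Let $a(n)$ be computable, nondecreasing and unbounded. Unless \textsc{Multicolored Clique} has a randomized fixed-parameter algorithm, no randomized polynomial time algorithm approximates the average criterion in the convex or the mixture model within
\begin{itemize}
\item $(\log n)/a(n)$ for paths, cuts or assignments;
\item $(\log\log n)/a(n)$ for spanning trees.
\end{itemize}
In the Gaussian model the same holds with $\sqrt{\log n}$ and $\sqrt{\log\log n}$ in the numerators. For deterministic algorithms it suffices to assume that $\mathrm{FPT}\ne\mathrm{W}[1]$.
\end{thm}
\begin{proof}
Remove the identically false subformulas from the formula of Lemma~\ref{lform}. If nothing remains, there is no clique. Otherwise form a series-parallel network, with series composition for $\wedge$ and parallel composition for $\vee$. Each occurrence of a variable becomes an arc labeled by that variable. A set of labels satisfies the formula exactly when its arcs contain an $s$-$t$ path.

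For cuts, exchange the two compositions. For assignments, take nodes $v^+$ for all vertices but the sink and $v^-$ for all but the source. Replace each arc $(u,v)$ by an edge $u^+v^-$, and add edges $v^+v^-$ of zero cost. The network is acyclic, so perfect matchings correspond to paths. For spanning trees use the conjunctive normal form. The network is then a chain of groups of parallel edges, whose spanning trees are its paths. By repeating subformulas we may assume that $N\le n\le N^C$.

For each of the $L$ labels introduce a scenario with cost 1 on the arcs of that label and 0 elsewhere. These scenarios are affinely independent, so their random mixture is uniform on their convex hull. We can write $\lambda=\zeta/S$, where the $\zeta_l$ are independent standard exponential variables and $S=\sum_l\zeta_l$ is independent of $\lambda$. Hence a solution with $\ell$ labels has
$$\EE F(X)=\frac1L\,\EE\max_{l\le\ell}\zeta_l=\frac1L\Big(1+\frac12+\dots+\frac1\ell\Big).$$
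The ratio between the values for $\ell>s$ and for $\ell\le k'$ is at least $c\log s/\log k'$. This is at least $c\log n/(k'\log k')$ in the first case and $c\log\log n/(k'\log k')$ in the second. Once $a(N)>Ck'\log k'$, the assumed algorithm returns a solution with at most $s$ labels exactly when the clique exists.

In the Gaussian model give each label its own independent standard Gaussian variable. Then $\EE F(X)\asymp\sqrt{\log 2\ell}$, and the argument is the same.
\end{proof}

Some restriction on the weights is necessary for our positive results. Give each label an independent cost uniform on $[0,1]$, and take $K=N$ and $w_K=1$. A solution with $\ell$ labels then has value $N^{-1/\ell}\ell/(\ell+1)$. The same proof now excludes the ratio $n^{1/a(n)}$, even for spanning trees.

\section{Structure of cheap solutions}

In this section we prove that a set with a small expected bottleneck cost splits into few clusters. We write $|\cdot|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\|y\|_T=\sup_{t\in T}|\ip ty|$. A random vector is \emph{isotropic} if it has mean zero and identity covariance. We use three known facts about an isotropic log-concave vector $\xi$ in $\RR^d$. Here $G$ is a standard Gaussian vector.
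\begin{itemize}
\item[(A)] The Poincar\'e constant of $\xi$ is $O(\log2d)$~\cite{K23}. Consequently $\|g(\xi)-\EE g(\xi)\|_p\lesssim p\sqrt{\log2d}$ for every 1-Lipschitz $g$ and $p\ge1$.
\item[(B)] $\EE g(G)/\log2d\lesssim\EE g(\xi)\lesssim\log(2d)\,\EE g(G)$ for every seminorm $g$ \cite[Corollary~1.6]{BK}. The upper bound comes from~\cite{EL}.
\item[(C)] The density of $\xi$ is at most $C^d$~\cite{KL}.
\end{itemize}
The loss in (B) is too large when $d$ is close to $n$, so we will reduce the dimension. The plan of combining dimension reduction with a dual inequality is that of~\cite{MMP}. Our reduction uses the diffusion attached to the moment map~\cite{CK,K14,Ko}.

\begin{lem}\label{lsemi}
Let $\eta$ have density $\exp(-U)$ on $\RR^d$, where $U$ is even and smooth and $a^{-1}I\preceq\nabla^2U\preceq aI$ for some $a$. There is a strongly continuous semigroup $(P_s)_{s\ge0}$ of self-adjoint Markov operators on $L_2$ of the law of $\eta$ such that $P_sf=\exp(-s)f$ for linear $f$, and $\|P_sf\|_2\le\|f\|_{1+\exp(-s)}$ for all $f$.
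\end{lem}
\begin{proof}
Let $\mathcal C$ be the set of even convex functions $\psi$ with $\psi(0)=0$ and $a^{-1}I\preceq\nabla^2\psi\preceq aI$ in the sense of distributions. It is convex, and compact under locally uniform convergence. For $\psi\in\mathcal C$, let $\nabla\varphi$, with $\varphi(0)=0$, be the Brenier map from the probability measure proportional to $\exp(-\psi)$ to the law of $\eta$. Caffarelli's contraction theorem~\cite{C00} shows that this map and its inverse are $a$-Lipschitz. Uniqueness of Brenier maps shows that $\varphi$ is even, so $\varphi\in\mathcal C$. Together with compactness it also shows that $\psi\mapsto\varphi$ is continuous. By the Schauder--Tychonoff theorem there is a fixed point $\varphi$. It solves $\det\nabla^2\varphi=\mathrm{const}\cdot\exp(U(\nabla\varphi)-\varphi)$, so it is smooth by~\cite{C90} and the usual bootstrap.

Equip $\RR^d$ with the metric $\nabla^2\varphi$ and the probability measure proportional to $\exp(-\varphi)$. This weighted manifold is complete, because $\varphi\in\mathcal C$. Its Bakry--\'Emery tensor equals a positive semidefinite term plus
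$$\tfrac12\big(\nabla^2\varphi+\nabla^2\varphi\,\nabla^2U(\nabla\varphi)\,\nabla^2\varphi\big)$$
(see~\cite{Ko,K14}), so it is at least half of the metric. Therefore the operator
$$\mathcal Lf=\exp(\varphi)\operatorname{div}\big(\exp(-\varphi)(\nabla^2\varphi)^{-1}\nabla f\big)$$
is essentially self-adjoint, and its semigroup satisfies the stated norm inequality by the theorems of Bakry--\'Emery and Gross~\cite{BGL}. The functions $\partial_i\varphi$ lie in $L_2$, and substitution gives $\mathcal L\partial_i\varphi=-\partial_i\varphi$. It remains to transfer the semigroup by the diffeomorphism $\nabla\varphi$.
\end{proof}

\begin{lem}\label{lcomp}
Let $M\ge3$, and let $T=-T$ consist of at most $2^M$ vectors of length at most one. Let $\xi$ be isotropic and log-concave, and let $\eta$ be symmetric and log-concave with covariance at most $I$. If $\EE g(\eta)\le\EE g(\xi)+M$ for every 1-Lipschitz seminorm $g$, then
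$$\EE\|\eta\|_T\lesssim(\log M)^4\,(\EE\|\xi\|_T+1).$$
\end{lem}
\begin{proof}
\emph{Step 1.} We find a subspace $V$ with $\log(2+\dim V)\lesssim(\log M)^2$ such that
\begin{equation}\label{ered}
\EE\|\eta\|_T\lesssim\EE\|\eta\|_{T'}+1,\qquad T'=\{t\in\conv T:\operatorname{dist}(t,V)\le M^{-3}\}.
\end{equation}
In this step the covariance is needed only for the bound $\EE\|\eta\|_T^2\lesssim M^2$, which follows from~\eqref{emom} and~\eqref{emax}. Both seminorms in~\eqref{ered} are 1-Lipschitz, so we may replace $\eta$ by a vector within quadratic Wasserstein distance one. Reweight its law by $\exp(-\delta|y|^2)$ and add an independent vector $\delta G$. For small $\delta>0$ the result is that close to $\eta$ and satisfies the assumptions of Lemma~\ref{lsemi}.

Let $u(y)\in T$ maximize $\ip ty$, with ties broken in a fixed order, and let $\pi_t=\Pr(u(\eta)=t)$. Let $H$ be the span in $L_2$ of the indicators of the events $\{u=t\}$. Put $s=\ln M\ge1$. Apply Lemma~\ref{lsemi} to the normalized indicators, which form an orthonormal basis of $H$. The squared Hilbert--Schmidt norm of $P_s$ on $H$ is then at most
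$$\sum_t\pi_t^{1-2/(M+1)}\le|T|^{2/(M+1)}\le4 .$$
Put $\epsilon=M^{-6}$. By the singular value decomposition there is $H_0\subseteq H$, of dimension at most $4\epsilon^{-2s}$, such that $\|P_sf\|_2\le\epsilon^s\|f\|_2$ for all $f\in H$ orthogonal to $H_0$. For such $f$, the spectral theorem and H\"older's inequality give
$$\|P_1f\|_2\le\|P_sf\|_2^{1/s}\|f\|_2^{1-1/s}\le\epsilon\|f\|_2 .$$

Write $u=\sum_jv_jf_j+u'$, where $(f_j)$ is an orthonormal basis of $H_0$ and the coordinates of $u'$ are orthogonal to $H_0$. Let $V$ be the span of the vectors $v_j$, and let $\bar u=P_1u$. Then $\bar u$ takes values in $\conv T$, and $\EE\operatorname{dist}(\bar u,V)^2\le\EE|P_1u'|^2\le\epsilon^2$. So $\bar u\notin T'$ with probability at most $M^{-6}$. By self-adjointness,
$$\EE\|\eta\|_T=\EE\ip{u(\eta)}\eta=\exp(1)\,\EE\ip{\bar u(\eta)}\eta\lesssim\EE\|\eta\|_{T'}+M^{-3}(\EE\|\eta\|_T^2)^{1/2}.$$
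This proves~\eqref{ered}. We now return to the original $\eta$.

\emph{Step 2.} Let $S$ be a maximal $(1/M)$-separated subset of $T'$. Sudakov's inequality for Gaussian vectors gives $\log|S|\lesssim M^2(\EE\|G\|_T)^2\lesssim M^3$. Every point of $T'$ differs from a point of $S$ by an element of $R=\{t\in2\conv T:|t|\le1/M\}$. The assumption, applied to $M\|\cdot\|_R$, yields
$$\EE\|\eta\|_{T'}\le\EE\|\eta\|_S+\EE\|\eta\|_R\le\EE\|\eta\|_S+2\EE\|\xi\|_T+1 .$$

\emph{Step 3.} For $Z=\xi$ and for $Z=\eta$, the bounds~\eqref{emom} and~\eqref{emax} give
$$\EE\|Z-\Pi_VZ\|_S\lesssim M^{-3}\log(2|S|)\lesssim1 .$$
Use (B) to compare each of $\Pi_V\eta$ and $\Pi_V\xi$ with the centered Gaussian vector of the same covariance. The first covariance is at most the second, so by Jensen's inequality the first Gaussian expectation is at most the second. Hence
$$\EE\|\Pi_V\eta\|_S\lesssim\log^2(2+\dim V)\,\EE\|\Pi_V\xi\|_S\lesssim(\log M)^4(\EE\|\xi\|_T+1).$$
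The three steps together prove the lemma.
\end{proof}

For isotropic $\xi$ write $|t|_p=\|\ip t\xi\|_p$, and let $\mathcal Z_p$ be the unit ball of the dual norm.

\begin{lem}\label{ldual}
Let $p\ge2$ be an integer, and let $\xi$ be symmetric, isotropic and log-concave in $\RR^d$. Let $T=-T$ lie in the unit ball, with $d,|T|\le2^{p^2}$, and put $B=\EE\|\xi\|_T+1$. Then $\mathcal Z_p$ can be covered by $2^{Cp\log p}$ sets of $\|\cdot\|_T$-diameter at most $CB(\log p)^4$.
\end{lem}
\begin{proof}
Fix $\theta\ne0$ and choose $b$ with $\Pr(\ip\theta\xi\ge b)=2^{-p-1}$. By~\eqref{emom}, $b\gtrsim|\theta|_p$. Let $\xi_1,\xi_2$ be independent copies of $\xi$ conditioned on this half-space. Their density is at most $2^{p+1}$ times that of $\xi$, so every function $g$ satisfies
\begin{equation}\label{econd}
\|g(\xi_1)\|_p\le4\|g(\xi)\|_p .
\end{equation}

We claim that fewer than $p$ eigenvalues of the covariance of $\xi_1$ exceed a suitable constant. Suppose that this covariance is at least $\sigma^2I$ on a $p$-dimensional subspace. Let $f$ and $f_1$ be the densities of the projections of $\xi$ and $\xi_1$ onto it. Since $f(x/2)\ge\sqrt{f(0)f(x)}$,
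$$1=\int f_1\le\big(2^{p+1}\sup f_1\big)^{1/2}\int\sqrt f\le2^p\big(2^{p+1}\sup f_1/f(0)\big)^{1/2}.$$
Half of the mass of $f$ lies in the ball of radius $\sqrt{2p}$, whose volume is at most $C^p$. So $f(0)=\sup f\ge c^p$, and therefore $\sup f_1\ge c^p$. By (C), $\sup f_1\le(C/\sigma)^p$. Thus $\sigma\lesssim1$, as claimed.

Let $W$ be spanned by the eigenvectors of the large eigenvalues, and put $\eta=\Pi_{W^\perp}(\xi_1-\xi_2)$. This vector is symmetric and log-concave, with covariance at most $CI$. By~\eqref{econd} and~\eqref{emom}, $\|\ip v{\xi_1}\|_2\lesssim p$ for unit vectors $v$. Hence $\EE|\Pi_W(\xi_1-\xi_2)|\lesssim p^{3/2}$. For a 1-Lipschitz seminorm $g$, we get from~\eqref{econd} and (A) that
$$\EE g(\eta)\le2\EE g(\xi_1)+Cp^{3/2}\le8\EE g(\xi)+Cp^2 .$$
Lemma~\ref{lcomp}, applied to $\eta/C$ with $M=Cp^2$, gives $\EE\|\eta\|_T\lesssim B(\log p)^4$.

By Markov's inequality we can fix a value of $\xi_2$ for which, with probability at least $1/2$, both $\|\eta\|_T\lesssim B(\log p)^4$ and $|\Pi_W(\xi_1-\xi_2)|\lesssim p^{3/2}$. Cover the ball of radius $Cp^{3/2}$ in $W$ by $2^{Cp\log p}$ unit balls. It follows that for some point $y$,
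$$\Pr\big(\|\xi-y\|_T\le r,\ \ip\theta\xi\ge b\big)\ge\beta,\qquad r=CB(\log p)^4,\quad\beta=2^{-Cp\log p}.$$

The numbers $r$ and $\beta$ do not depend on $\theta$. The set $D=\{y:\Pr(\|\xi-y\|_T\le r)\ge\beta\}$ is convex, by log-concavity. We have shown that, for every $\theta$, the convex set $D'=D+\{x:\|x\|_T\le r\}$ contains a point $x$ with $\ip\theta x\ge c|\theta|_p$. So the closure of $D'$ contains $c\mathcal Z_p$. A set of points of $D$ at mutual distances greater than $2r$ has at most $1/\beta$ members, because the balls of radius $r$ around them are disjoint. Taking a maximal such set, we cover the closure of $D'$ by at most $1/\beta$ closed balls of radius $3r$.
\end{proof}

We pass to the inequality that we need by convex separation and Maurey's sampling argument, as in the work on the duality of covering numbers~\cite{AMST,Mi}.

\begin{thm}\label{tsud}
Let $q\ge2$ be an integer and let $(Y_1,\dots,Y_{2^q})$ be log-concave. Then there are $i\ne j$ such that $\|Y_i-Y_j\|_q\lesssim(\log q)^7\,\EE\max_l|Y_l|$.
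\end{thm}
\begin{proof}
Let $Y'$ be an independent copy of $Y$. By Jensen's inequality,
\begin{equation}\label{esym}
\|Y_i-Y_j\|_q\le\|(Y-Y')_i-(Y-Y')_j\|_q+|\EE Y_i-\EE Y_j| .
\end{equation}
So we may assume that $Y$ is symmetric and not identically zero. Write $Y_i=\ip{t_i}\xi$, where $\xi$ is isotropic in dimension at most $2^q$, and scale so that $\max|t_i|=1$. Put $T=\{\pm t_i\}$ and $B=\EE\|\xi\|_T+1$. By~\eqref{emom}, $B\lesssim\EE\max|Y_l|$, and the theorem holds for bounded $q$.

Let $p=\lceil q/(C_0\log^2q)\rceil$, with a constant $C_0$ fixed below. For large $q$ we have $p\le q$ and $p^2\ge q+1$. Lemma~\ref{ldual} then covers $\mathcal Z_p$ by sets of diameter at most $a/2$, where $1\le a\lesssim B(\log p)^4$.

Let $D\subseteq\conv T$ be nonempty and convex. Choose $x_1,x_2,\ldots\in D$, for as long as possible, so that each $x_i$ has $|\cdot|_p$-distance greater than $a$ from the convex hull of its predecessors. For $i\ge2$, separation gives $z_i\in\mathcal Z_p$ with $\ip{x_i-x_j}{z_i}>a$ for all $j<i$. The numbers $\ip{x_i}{z_i}$ lie in $[-Cp,Cp]$, which we split into $O(p)$ intervals of length $a/2$. If the numbers for $j<i$ lie in the same interval, then
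$$\|z_j-z_i\|_T\ge\ip{x_j}{z_j-z_i}=\ip{x_j}{z_j}-\ip{x_i}{z_i}+\ip{x_i-x_j}{z_i}>a/2 .$$
So $z_i$ and $z_j$ do not lie in a common covering set. Hence the process stops after at most $k=2^{Cp\log p}$ points.

Suppose that $D$ lies in a Euclidean ball of radius $r$. Every convex combination of the $x_i$ is within Euclidean distance $r/2$ of an average of four of them. Indeed, sampling four points according to the coefficients gives an expected squared error of at most $r^2/4$. Thus every point of $D$ is within $|\cdot|_p$-distance $a$ of one of at most $k^4$ convex subsets of $D$, each lying in a ball of radius $r/2$.

Start with $D=\conv T$ and repeat this subdivision $J=\lceil\log p\rceil$ times. We obtain at most $k^{4J}\le2^{Cp\log^2p}$ sets, which is fewer than $2^q$ if $C_0$ is large. Each lies in a ball of radius $1/p$, so its $|\cdot|_p$-diameter is $O(1)$. Each $t_i$ is within distance $Ja$ of one of these sets. Hence $|t_i-t_j|_p\lesssim B(\log q)^5$ for some $i\ne j$. By~\eqref{emom}, passing from $p$ to $q$ costs a factor $O(\log^2q)$.
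\end{proof}

From now on let
$$h=\lceil\log\log n\rceil,\qquad N_i=2^{2^i},\qquad d_i(e,f)=\|Y_e-Y_f\|_{2^i}.$$
Note that $n\le N_h\le n^2$ and $N_1\cdots N_i\le N_{i+1}$. Write $\diam_i$ for the diameter with respect to $d_i$. Following Talagrand, define
$$\gamma(X)=\min\ \max_{e\in X}\ \sum_{i=1}^h\diam_i\mathcal A_i(e).$$
The minimum is over partitions $\mathcal A_1,\dots,\mathcal A_h$ of $X$ with $|\mathcal A_i|\le N_i$, and $\mathcal A_i(e)$ is the part containing $e$.

\begin{cor}\label{cgam}
If $Y$ is log-concave, then $\gamma(X)\lesssim h^8\,\EE F(X)$ for all nonempty $X\subseteq E$. In the mixture and Gaussian models, $\gamma(X)\lesssim\EE F(X)$.
\end{cor}
\begin{proof}
By Theorem~\ref{tsud} with $q=2^i$, a subset of $X$ whose $d_i$-distances all exceed $Ci^7\EE F(X)$ has fewer than $N_i$ elements. Take a maximal such subset and assign each element of $X$ to its nearest member. Summing the diameters over $i$ proves the first claim.

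In the mixture model write $\lambda=\zeta/S$ as in Theorem~\ref{thard}, and replace $Y$ by $SY/L=\sum_l\zeta_l\pmb c_l/L$. This preserves $\EE F(X)$ and does not decrease any $d_i$. In the two models, $Y-Y'$ is now a linear image of independent symmetric exponential or Gaussian variables. For such a process, Talagrand's theorems~\cite{T87,T94} (see~\cite{LT} for this formulation) provide partitions $\mathcal B_0,\mathcal B_1,\dots$ of $X$ with $|\mathcal B_i|\le N_i$ and the following property. For every $e$, the $L_{2^i}$-diameters of the parts $\mathcal B_i(e)$, measured for $Y-Y'$, sum to at most $C\,\EE\max_{f\in X}|(Y-Y')_f|\lesssim\EE F(X)$.

Split $[-\EE F(X),\EE F(X)]$ into $N_{i-1}$ equal intervals. Let $\mathcal A_i$ refine $\mathcal B_{i-1}$ according to the interval containing $\EE Y_e$. Then $|\mathcal A_i|\le N_i$, and the second claim follows from~\eqref{esym} and~\eqref{emom}.
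\end{proof}

\section{Approximation algorithm}

We now show how to find a spanning set with few clusters. The first lemma is the standard chaining bound. It says that such a set is cheap.

\begin{lem}\label{lchain}
Suppose that $D\subseteq E$ has partitions $\mathcal D_1,\dots,\mathcal D_h$, each refining the previous one, such that $|\mathcal D_i|\le N_{i+1}$ and all parts of $\mathcal D_i$ have $d_i$-diameter at most $\delta_i$. Then $\|F(D)\|_p\lesssim m(D,p)+\sum_i\delta_i$ for all $p\ge2$.
\end{lem}
\begin{proof}
Let $l=\lceil\log p\rceil$. If $l>h$, apply~\eqref{emax} directly. Otherwise choose a representative $\pi_i(e)$ of each part $\mathcal D_i(e)$, and put $\pi_{h+1}(e)=e$. Then
$$Y_e=Y_{\pi_l(e)}+\sum_{i=l}^h\big(Y_{\pi_{i+1}(e)}-Y_{\pi_i(e)}\big).$$
As $e$ varies, the $i$th difference ranges over at most $N_{i+2}$ variables. By~\eqref{emax}, their largest absolute value has $L_{2^i}$-norm at most $16\delta_i$. Similarly, the first term contributes at most $4m(D,2^l)\lesssim m(D,p)$.
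\end{proof}

Trying all cluster centers at each of the $h$ scales would take time $n^{\Theta(h)}$. To avoid this we build clusters with a small overlap, by region growing in the manner of~\cite{AP,Se}.

\begin{lem}\label{lcover}
Given a graph on a set $S$ of at most $n$ vertices, one can find in polynomial time nonempty subsets $S_1,S_2,\dots$ of graph diameter $O(\log h)$ such that every clique lies in one of them and $\sum_j|S_j|^2\le n^{1/h}|S|^2$.
\end{lem}
\begin{proof}
Let $\tau=n^{1/h}$. While vertices remain, choose one of them. Let $B_r$ be the ball of radius $r$ around it in the remaining graph, and put $u_r=|B_r|/|S|$. Take the least $r\ge0$ with $u_{r+1}^2\le\tau u_r$, output $B_{r+1}$ and delete $B_r$.

The number $\log(\tau/u_r)$ lies between $\log\tau$ and $(h+1)\log\tau$, and it is more than halved whenever the test fails. So $r\le\log(h+1)$. A clique lies in the set that is output when its first vertex is deleted. Finally, the deleted balls partition $S$, so $\sum|B_{r+1}|^2\le\tau|S|\sum|B_r|=\tau|S|^2$.
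\end{proof}

Fix $E'\subseteq E$ and radii $r_1,\dots,r_h\ge0$. Scale the estimated distances $\hat d_i$ so that $\hat d_i\le d_i\lesssim\hat d_i$. Let $G_i$ be the graph joining $e$ and $f$ when $\hat d_i(e,f)\le r_i$.

We build a rooted tree whose nodes are subsets of $E'$. The root, at level 0, is $E'$. The children of a node $S$ at level $i-1$ are the sets given by Lemma~\ref{lcover} for the subgraph of $G_i$ induced by $S$. The leaves are at level $h$. A node at level $i$ has $d_i$-diameter $O(r_i\log h)$. The squared sizes of the nodes at level $i$ sum to at most $n^{2+i/h}\le n^3$, so the tree has polynomial size.

We define \emph{bundles} recursively. The only bundle at a leaf is the leaf itself. A bundle at a node of level $i-1$ is a union of $N_i$ bundles at its children, where a child may be used repeatedly. The next lemma uses the recursive greedy method~\cite{CP}, which is polynomial here because the numbers $N_i$ grow so fast.

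\begin{lem}\label{lgreedy}
Given an oracle for a monotone submodular function $f$ with $f(\emptyset)=0$, one can find in polynomial time a root bundle $D$ such that $f(D)\ge f(D^*)/(h+1)$ for every root bundle $D^*$.
\end{lem}
\begin{proof}
Write $f(A\mid D)=f(A\cup D)-f(D)$. At a leaf, return the leaf. At a node of level $i-1$, start with $D=\emptyset$ and perform $N_i$ steps. In each step, call the procedure at every child with the function $f(\cdot\mid D)$, and add the best of the returned bundles to $D$.

Suppose that the calls at the children have ratio $\alpha$. Let $D^*=D_1^*\cup\dots\cup D^*_{N_i}$ be a bundle at the node, and let $D$ be the final set. By submodularity, step $l$ gains at least $f(D_l^*\mid D)/\alpha$. Summing gives $\alpha f(D)\ge f(D^*)-f(D)$, so the ratio at the node is $\alpha+1$. Each node is visited at most $N_1\cdots N_h\le n^4$ times.
\end{proof}

\begin{thm}\label{tmain}
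Let $\Phi$ be the set of spanning trees of a graph, or the set of bases of a matroid given by a rank oracle. Let $Y$ be log-concave and given by samples, and let the weights be cautious. A randomized algorithm running in time polynomial in $n$ and $K$ approximates \textsc{Min-Owa}~$\mathcal{BP}$, with probability at least $1-1/n$, within
\begin{itemize}
\item $O((\log\log n)^9)$ in general, and in particular in the convex model;
\item $O(\log\log n)$ in the mixture model;
\item $O(\sqrt{\log\log n})$ in the Gaussian model.
\end{itemize}
\end{thm}
\begin{proof}
Let $X^*$ be an optimal base. We try every set $E'$ listed in Lemma~\ref{lcand}. For each, let $b$ be an estimate of $m(E',2)$. If $b=0$, any base in $E'$ is optimal. Otherwise we try every $g=2^lb$ with $0\le l\le h+C$. At the end we return the base found with the least estimated OWA. The trivial partitions show that $\gamma(X^*)\lesssim2^hm(X^*,2)$. It is therefore enough to analyze a trial in which $E'$ corresponds to $X^*$ and
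\begin{equation}\label{eguess}
\gamma(X^*)\le g\lesssim\gamma(X^*)+m(X^*,2).
\end{equation}

\emph{The trial.} A \emph{type} is a vector $(k_1,\dots,k_h)$ of nonnegative integers with sum at most $2h$. There are $\binom{3h}h\le8^h$ types. For each type, build the tree described above with radii $r_i=k_ig/h$. Start with $A=\emptyset$ and perform $R=\lceil8^h(h+1)\ln n\rceil+1$ rounds. In each round, apply Lemma~\ref{lgreedy} to every tree with
$$f(D)=\operatorname{rank}(A\cup D)-\operatorname{rank}(A),$$
and add the best of the bundles to $A$. Finally choose a base $X\subseteq A$, if there is one.

\emph{Feasibility.} Let the partitions $\mathcal A_i$ attain $\gamma(X^*)$. Give $e\in X^*$ the vector with entries $k_i=\lceil h\diam_i\mathcal A_i(e)/g\rceil$. It is a type by~\eqref{eguess}. Let $X_k$ be the set of elements of type $k$, and consider the tree of this type. Every part of $\mathcal A_i$ that meets $X_k$ is a clique of $G_i$. So a subset of $X_k$ lying in a node of level $i-1$ splits into at most $N_i$ sets, each lying in a child. By induction from the leaves, $X_k$ lies in a root bundle.

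In any round the missing rank is $f(X^*)\le\sum_kf(X_k)$. The round therefore gains at least a fraction $1/(8^h(h+1))$ of the missing rank. After $R$ rounds the missing rank is less than one, so $A$ contains a base.

\emph{Cost.} Let $D$ be one of the chosen bundles. Its recursive description uses at most $N_1\cdots N_i\le N_{i+1}$ occurrences of nodes at level $i$. Assign every element of $D$ to one occurrence of a leaf containing it. Grouping the elements by the ancestors of these occurrences gives partitions as in Lemma~\ref{lchain}, with $\sum\delta_i\lesssim\log h\sum r_i\le2g\log h$.

The set $A$ is a union of $R$ such bundles, and $\log R\lesssim h$. Apply~\eqref{emax} with exponent $\max\{p_j,\log R\}$, and then Lemma~\ref{lchain}. This gives
$$\|F(X)\|_{p_j}\lesssim g\log h+m(E',p_j)+m(E',h).$$
Multiply by $w_j$ and sum over $j$. By~\eqref{eowa}, \eqref{eguess} and Lemma~\ref{lcand},
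$$\OWA(X)\lesssim\OWA(X^*)+\big(\gamma(X^*)+m(X^*,2)\big)\log h+m(X^*,h).$$
Both $\EE F(X^*)$ and $m(X^*,2)$ are $O(\OWA(X^*))$ by~\eqref{eowa}. Moreover $m(X^*,h)\lesssim h\,m(X^*,2)$, and for Gaussian variables the factor $h$ can be replaced by $\sqrt h$. By Corollary~\ref{cgam}, the three ratios are $O(h^8\log h)$, $O(\log h+h)$ and $O(\log h+\sqrt h)$.
\end{proof}

The theorem has the following consequence for the discrete problem of~\cite{KZ}.

\begin{cor}
Suppose that a list of at least $Cn^2\log n$ scenarios is drawn independently from a log-concave distribution on $\RR^n_+$. Given only the list, one can find in polynomial time a spanning tree whose average bottleneck cost over the list is within $O((\log\log n)^9)$ of the minimum, with probability at least $1-2/n$.
\end{cor}
\begin{proof}
Apply Bernstein's inequality, using~\eqref{emom}, and take a union bound over the $2^n$ sets $X$. With probability at least $1-1/n$, the average of $F(X)$ over the list is within a factor of two of $\EE F(X)$ for every $X$. Run the algorithm with the single weight $w_1=1$, for which $\OWA(X)=\EE F(X)$. It needs only moments of order at most $2\log4n$, so the list is a large enough sample for all its estimates. Make the final choice by the average over the list.
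\end{proof}

\section{Summary}

Table~\ref{tsum} collects the results. Under convex uncertainty and cautious weights, spanning trees can be approximated far better than paths, cuts and assignments. All bounds in the table are tight up to constant factors, except for spanning trees on a general convex set. There the exponent of $\log\log n$ lies between 1 and 9, and we have not determined it. Most of the loss comes from Theorem~\ref{tsud}. For any distribution for which that theorem holds without the logarithmic factor, the same algorithm has ratio $O(\log\log n\cdot\log\log\log n)$.

\begin{table}[ht]
\centering
\caption{Randomized polynomial time approximability of \textsc{Min-Owa}~$\mathcal{BP}$ with cautious weights. The lower bounds hold already for the average, in the sense and under the assumption of Theorem~\ref{thard}.}\label{tsum}
\begin{tabular}{l|l|l}
\hline
Costs & Spanning tree, matroid base & Path, cut, assignment\\ \hline
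Convex model, log-concave & $O((\log\log n)^9)$, $\Omega(\log\log n)$ & $\Theta(\log n)$\\
Mixture model & $\Theta(\log\log n)$ & $\Theta(\log n)$\\
Gaussian model & $\Theta(\sqrt{\log\log n})$ & $\Theta(\sqrt{\log n})$\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster, U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{AMST} S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} 14, 2004.
\bibitem{AP} B. Awerbuch, D. Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem{BGKZ} W. Baak, M. Goerigk, A. Kasperski, P. Zieli\'nski. An extension of ordered weighted averaging over intervals with application to optimization under risk. Preprint, 2024.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
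\bibitem{BMM} W. Bednorz, R. Martynek, R. Meller. Sudakov minoration for unconditional log-concave vectors. arXiv:2609.31782.
\bibitem{BK} P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511.
\bibitem{BDOS} S. Borst, D. Dadush, N. Olver, M. Sinha. Majorizing measures for the optimizer. \emph{ITCS}, 2021.
\bibitem{C90} L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.} 131, 1990.
\bibitem{C00} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CP} C. Chekuri, M. P\'al. A recursive greedy algorithm for walks in directed graphs. \emph{FOCS}, 2005.
\bibitem{CK} D. Cordero-Erausquin, B. Klartag. Moment measures. \emph{J. Funct. Anal.} 268, 2015.
\bibitem{DS} I. Dinur, S. Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.} 89, 2004.
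\bibitem{EL} R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{Gu} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika} 46, 1999.
\bibitem{GLRZ} V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.
\bibitem{IS} S. Ibrahimpur, C. Swamy. Approximation algorithms for stochastic minimum norm combinatorial optimization. \emph{FOCS}, 2020.
\bibitem{KZ} A. Kasperski, P. Zieli\'nski. Bottleneck combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1307.4521.
\bibitem{K14} B. Klartag. Logarithmically-concave moment measures I. \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{K23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
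\bibitem{KL} B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{Ko} A. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
\bibitem{La} R. Lata\l a. Sudakov-type minoration for log-concave vectors. \emph{Studia Math.} 223, 2014.
\bibitem{LT} R. Lata\l a, T. Tkocz. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{Li} B. Lin. A simple gap-producing reduction for the parameterized set cover problem. \emph{ICALP}, 2019.
\bibitem{LS} L. Lov\'asz, M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{Ma} D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. System Sci.} 79, 2013.
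\bibitem{MMP} S. Mendelson, E. Milman, G. Paouris. Generalized dual Sudakov minoration via dimension-reduction: a program. \emph{Studia Math.} 244, 2019.
\bibitem{Mi} E. Milman. A remark on two duality relations. \emph{Integral Equations Operator Theory} 57, 2007.
\bibitem{Se} P. Seymour. Packing directed circuits fractionally. \emph{Combinatorica} 15, 1995.
\bibitem{T87} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\bibitem{T94} M. Talagrand. The supremum of some canonical processes. \emph{Amer. J. Math.} 116, 1994.
\bibitem{XZA} W. Xie, J. Zhang, S. Ahmed. Distributionally robust bottleneck combinatorial problems: uncertainty quantification and robust decision making. arXiv:2003.00630.
\bibitem{Ya} R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Trans. Systems Man Cybernet.} 18, 1988.
\bibitem{Zh} H. Zhang. Weak and strong moments of log-concave measures. arXiv:2611.18867.
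\end{thebibliography}
\end{document}
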